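# Covert Embedding in a Given Code: Square-Root, $\sqrt n\log n$, and Linear Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many covert bits can be embedded in a given code when the warden knows the code but is not told the overt message. The broadcast channel is memoryless and non-degenerate, with finite alphabets and positive transition probabilities. If the warden can decode the unmodified code, the square-root law holds for every embedding, including those that re-encode the overt message. We find the exact constant, with a shared key, for every code that both receivers can decode and whose codeword types concentrate. The square-root bound persists while the warden's decoding error and the allowed variational distance sum to less than one, and this boundary is sharp. When the warden cannot decode, the order of growth depends on the structure of the code. Random codes can then carry linearly many covert bits. Yet at every rate below the legitimate receiver's capacity, some codes enforce the square-root law for every warden whose channel has linearly independent rows, however noisy. On binary symmetric channels, regular expander LDPC codes carry $\Theta(\sqrt n\log n)$ covert bits, with an exact constant and no key, provided the receiver's noise is below the belief-propagation threshold and the warden is sufficiently noisy.

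## I. Introduction

A transmitter that must appear silent can send on the order of $\sqrt n$ bits in $n$ channel uses [2], and the constants in this square-root law are known [3]–[5]. Arumugam and Bloch [1] asked whether an ongoing overt transmission offers better cover than silence. For binary-input broadcast channels, they again found a square-root law and computed its constant. They design the overt and covert codes jointly and impose covertness separately for each overt message. They set aside the problem of embedding in a code chosen by someone else.

Kibloff, Perlaza, and Wang [6] treated a given code on a degraded channel, with a matching converse for a particular class of channels. They require the warden to keep decoding the overt message after embedding. In the multiple-access model of [7], the warden is handed that message. In each case, the warden knows which codeword to compare his observation with. Chen and Cao [8] recently removed this knowledge and computed the detectability of a prescribed memoryless perturbation of a random codebook near the warden's decoding threshold. Their analysis does not optimize over embeddings or cover structured codes.

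We ask what a *given* code conceals from a warden who has only his own channel output, when the transmitter may send anything. Our answers are as follows.

- If the warden can decode the unmodified code with error probability $\epsilon$, and the variational distance is at most $\delta<1-\epsilon$, only $O(\sqrt n)$ bits can be embedded (Theorem 1). The bound can fail for $\delta>1-\epsilon$ (Example 1).
- For codes that both receivers decode reliably and whose types concentrate, the optimal constant with a shared key depends on the code only through the limiting type (Theorem 2).
- An undecodable code need not offer more cover than this order. At every rate below the legitimate receiver's capacity, one sequence of codes enforces the square-root law for all wardens with linearly independent channel rows. Every binary low-density parity-check (LDPC) code of bounded degree allows only $O(\sqrt n\log n)$ bits (Theorem 3).
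- On binary symmetric channels, regular expander LDPC codes attain the latter order when the receiver is below the belief-propagation threshold and the warden is sufficiently noisy. We determine the constant (Theorem 4).

The first two converses cannot be proved by decoding and then testing the residual noise. The decoder's guarantee concerns codewords only. For an input far from the code, the noise itself selects the decoded word, and the residual may look typical. We control this selection by resampling about $\sqrt n$ output symbols at rates that depend on the candidate codeword. Resampling on this scale also underlies the reverse-hypercontractivity converses of [9].

Several other ideas are borrowed. The linear rate for random codes is a standard consequence of resolvability [10]–[12]. Theorem 3 concatenates the locally testable codes of [13] in the manner of [14], and counting noisy sparse parity checks is a familiar detector (see, e.g., [15]). Theorem 4 uses syndrome embedding from steganography [16], together with the observation that a word far from an expander code may violate few checks [17]. The order $\sqrt n\log n$ is known when the receiver can identify some modified symbols without error [3], [16]; here all his observations are noisy. Duality and cluster expansions were applied to sparse-graph codes in [18].

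Sections II and III fix the notation and the model. Section IV collects the tools, and Section V states and proves the theorems. The longer proofs of lemmas are in the appendices.

## II. Notation

Logarithms are natural, and boldface letters denote sequences. We write $\mathbb D$ for relative entropy, $\chi_2$ for chi-squared divergence, and $\mathbb V(P,Q)=\frac12\sum_z|P(z)-Q(z)|$. The standard normal distribution function is $\Phi$, and
$$u_\delta\triangleq\Phi^{-1}\!\left(\tfrac{1+\delta}{2}\right),\qquad \delta\in(0,1).$$
Binary vectors are identified with their supports. The symbols $K,K_1,\dots$ denote positive constants that may change between occurrences. They may depend on the channel and on fixed parameters, but not on $n$ or on individual codewords.

## III. Channel Model

Alice transmits to Bob and to the warden Willie over a memoryless channel with finite alphabets $\mathcal X,\mathcal Y,\mathcal Z$, where $|\mathcal X|\ge2$. An input $a$ induces the law $P_a$ at Bob and $Q_a$ at Willie. The product laws induced by $\mathbf x\in\mathcal X^n$ are $P_{\mathbf x}$ and $Q_{\mathbf x}$. Throughout, we assume that

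- every $P_a$ and every $Q_a$ has full support;
- the $P_a$ are distinct;
- no $Q_a$ is a convex combination of the others.

An *innocent code* $\mathcal C=(\mathbf c_1,\dots,\mathbf c_{M_2})$ is given, and the overt message $W_2$ is uniform. When Alice has no covert message, written $W_1=0$, she sends $\mathbf c_{W_2}$. Willie's output then has law
$$\overline Q\triangleq\frac1{M_2}\sum_jQ_{\mathbf c_j}.$$
A sequence of innocent codes is *reliable* at a receiver if his optimal average decoding error vanishes in this situation.

Otherwise, $W_1$ is uniform on $\{1,\dots,M_1\}$ and independent of $W_2$. A *scheme* sends an arbitrary randomized function $\mathbf X$ of $W_1$, $W_2$, and a key. The key is independent of the messages, shared with Bob, and of unrestricted length. Let $\widehat Q$ be Willie's output law, averaged over both messages and the key. Bob estimates $(W_1,W_2)$, and $P_e$ is the sum of his error probabilities given $W_1=0$ and given $W_1\neq0$. We require neither that $\mathbf X$ be close to $\mathbf c_{W_2}$ nor that Willie decode $W_2$ when $W_1\ne0$.

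For $\delta\in(0,1)$, a sequence of schemes is *$\delta$-admissible* if
$$P_e\to0,\qquad \limsup_{n\to\infty}\mathbb V(\widehat Q,\overline Q)\le\delta .$$
The codes have *$\delta$-throughput* $T_n$ if two conditions hold. Every $\delta$-admissible sequence satisfies $\log M_1\le(1+o(1))T_n$. For each $\eta>0$, some $\delta$-admissible sequence satisfies $\log M_1\ge(1-\eta)T_n$ for large $n$. A throughput of $\Theta(T_n)$ means the same up to constant factors.

## IV. Preliminaries

We measure the distance between inputs by what Bob sees:
$$D(\mathbf x,\mathbf c)\triangleq\mathbb D(P_{\mathbf x}\Vert P_{\mathbf c}),\qquad D(\mathbf x,\mathcal C)\triangleq\min_jD(\mathbf x,\mathbf c_j).$$
By our assumptions, $D(\mathbf x,\mathbf c)$ is within constant factors of the Hamming distance. The first lemma, a dual form of the optimization in [4], gives Willie a statistic for it.

**Lemma 1.** *For $a\in\mathcal X$, let $\kappa_a^2$ be the minimum of $\mathbb E_{Q_a}\phi^2$ over $\phi:\mathcal Z\to\mathbb R$ subject to*
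$$\mathbb E_{Q_a}\phi=0,\qquad \mathbb E_{Q_b}\phi\ge\mathbb D(P_b\Vert P_a)\quad\text{for all }b. \tag{1}$$
*Then $0<\kappa_a<\infty$, and there are $\mu_a(b)\ge0$ such that the minimizer $\phi_a$ satisfies*
$$\phi_a=\sum_{b\ne a}\mu_a(b)\Big(\frac{Q_b}{Q_a}-1\Big),\qquad \sum_{b\neq a}\mu_a(b)\,\mathbb D(P_b\Vert P_a)=\kappa_a^2. \tag{2}$$

*Proof.* A hyperplane separating $Q_a$ from the other $Q_b$ gives a feasible $\phi$ after centering and scaling. The function $\phi=0$ is infeasible. The identities (2) follow from stationarity and complementary slackness for this quadratic program. ∎

For a distribution $\Lambda$ on $\mathcal X$ and a word $\mathbf x$, put
$$\kappa(\Lambda)^2\triangleq\sum_a\Lambda(a)\kappa_a^2,\qquad \phi_{\mathbf x}(\mathbf z)\triangleq\sum_{\ell=1}^n\phi_{x_\ell}(z_\ell).$$
If $\mathbf x$ has type $\Lambda$, then $\phi_{\mathbf x}$ has mean $0$ and variance $n\kappa(\Lambda)^2$ under $Q_{\mathbf x}$.

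Reliability at Bob forces the input away from the innocent code and out of small sets.

**Lemma 2.** *For every scheme with $M_1\ge2$, every $\eta\in(0,1)$, and every $\mathcal E\subseteq\mathcal X^n$, given $W_1\ne0$,*
$$\mathbb P\big(D(\mathbf X,\mathcal C)\le(1-\eta)\log M_1\big)\le P_e+\frac{K}{\eta^2\log M_1}, \tag{3}$$
$$\mathbb P(\mathbf X\in\mathcal E)\le P_e+\frac{|\mathcal E|}{M_1M_2}. \tag{4}$$

The next two lemmas turn a decoding region $\mathcal A$ for $\mathbf c$ into an acceptance region for Willie. The new region does not depend on the alternative input $\mathbf x$. Both bounds are proportional to $Q_{\mathbf x}(\mathcal A)$, so they can be summed over exponentially many codewords.

**Lemma 3.** *For each $\eta\in(0,1)$, there are a constant $K$ and sets $\mathcal T_{\mathbf x}\subseteq\mathcal Z^n$ with $Q_{\mathbf x}(\mathcal T_{\mathbf x})\ge1-\eta$ such that the following holds. For every $n$, $\mathbf c\in\mathcal X^n$, and $\mathcal A\subseteq\mathcal Z^n$, there is a set $\mathcal G$ with $Q_{\mathbf c}(\mathcal G)\ge Q_{\mathbf c}(\mathcal A)-\eta$ and*
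$$Q_{\mathbf x}(\mathcal G\cap\mathcal T_{\mathbf x})\le K\exp\Big(-\frac{D(\mathbf x,\mathbf c)}{K\sqrt n}\Big)\,Q_{\mathbf x}(\mathcal A)\quad\text{for all }\mathbf x. \tag{5}$$

**Lemma 4.** *For each $\eta\in(0,1)$ and $K_0>0$, there is $\epsilon_0\in(0,\eta]$ such that the following holds for all large $n$, uniformly in $\mathbf c$ and $\mathcal A$. If $Q_{\mathbf c}(\mathcal A)\ge1-\epsilon_0$, there is a set $\mathcal G'$ with $Q_{\mathbf c}(\mathcal G')\ge1-\eta$ and*
$$Q_{\mathbf x}\big(\mathcal G'\cap\{\phi_{\mathbf c}-\phi_{\mathbf x}\le D(\mathbf x,\mathbf c)-\eta\sqrt n\}\big)\le\eta\,Q_{\mathbf x}(\mathcal A) \tag{6}$$
*for all $\mathbf x$ with $D(\mathbf x,\mathbf c)\le K_0\sqrt n$.*

Lemmas 2–4 are proved in Appendices A–C.

## V. Main Results

We begin with codes that Willie can decode, at least with positive probability or up to a list.

**Theorem 1.** *For each $\eta\in(0,1)$, there is a constant $K$, depending only on $\eta$ and the channel, with the following property. Suppose that Willie has a list decoder for the innocent code with list size $M_0$ and average error probability $\epsilon$. Then every scheme with $\epsilon+\mathbb V(\widehat Q,\overline Q)+P_e\le1-\eta$ satisfies*
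$$\log M_1\le K\sqrt n\,(1+\log M_0).$$

*Proof.* Let $\mathcal A_j$ be the set of outputs whose list contains $j$. Then $\sum_jQ_{\mathbf x}(\mathcal A_j)\le M_0$ for every $\mathbf x$. Apply Lemma 3 with parameter $\eta/4$ to each pair $(\mathbf c_j,\mathcal A_j)$, and let $\mathcal G=\bigcup_j\mathcal G_j$. Then $\overline Q(\mathcal G)\ge1-\epsilon-\eta/4$, whereas
$$Q_{\mathbf x}(\mathcal G)\le\frac\eta4+KM_0\exp\Big(-\frac{D(\mathbf x,\mathcal C)}{K\sqrt n}\Big).$$
We may assume $M_1\geq2$. Averaging over $\mathbf X$ and using (3) with parameter $1/2$ gives
$$\mathbb V(\widehat Q,\overline Q)\ge1-\epsilon-\frac\eta2-P_e-\frac{K}{\log M_1}-KM_0\exp\Big(-\frac{\log M_1}{2K\sqrt n}\Big).$$
By hypothesis, one of the last two terms has magnitude at least $\eta/4$. Either case gives the bound. ∎

**Theorem 2.** *Suppose that the innocent codes are reliable at Bob and at Willie, and that the type of $\mathbf c_{W_2}$ converges in probability to $\Lambda$. Then their $\delta$-throughput is*
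$$2u_\delta\,\kappa(\Lambda)\sqrt n .$$
*The achievability part does not need reliability at Willie. With $\min_a\kappa_a$ in place of $\kappa(\Lambda)$, it does not need convergence of types either.*

*Proof.* We first construct a scheme by sparse random perturbation, as in [1], [3]. We then show that no other embedding does better.

*a) Random code generation:* Let $L=2u_\delta\kappa(\Lambda)$, or $L=2u_\delta\min_a\kappa_a$ for the last assertion. Fix a small $\eta>0$ and set $M_1=\lfloor e^{(1-2\eta)L\sqrt n}\rfloor$. Let $\Lambda_j$ be the type of $\mathbf c_j$, and put $\omega_j=L/(\kappa(\Lambda_j)^2\sqrt n)$. Generate independent words $\mathbf X_{ij}$ from $\mathbf c_j$ by changing each symbol $a$ to $b\ne a$ independently with probability $\omega_j\mu_a(b)$. The key is this codebook, and Alice sends $\mathbf X_{W_1W_2}$.

*b) Covertness analysis:* Given $W_2=j$, Willie's law is a product with factors $Q_a(1+\omega_j\phi_a)$, by (2). Under $Q_{\mathbf c_j}$, the log-likelihood ratio of this law to $Q_{\mathbf c_j}$ is a sum of independent terms of size $O(n^{-1/2})$. Its variance is $L^2/\kappa(\Lambda_j)^2+o(1)$, and its mean is minus half of that up to $o(1)$. By the Berry–Esseen theorem, the variational distance between the two laws is
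$$2\Phi\Big(\frac{L}{2\kappa(\Lambda_j)}\Big)-1+o(1),$$
uniformly in $j$. Convexity gives $\limsup\mathbb V(\widehat Q,\overline Q)\le\delta$.

*c) Channel reliability analysis:* Bob first applies the innocent decoder to find $j$. He then outputs the unique $i$ with
$$\log\frac{P_{\mathbf X_{ij}}(\mathbf Y)}{P_{\mathbf c_j}(\mathbf Y)}\ge(1-\eta)L\sqrt n, \tag{7}$$
or $0$ if there is no unique such $i$.

For the transmitted word, the left side of (7) has mean $L\sqrt n$, by (2), and variance $O(\sqrt n)$. It therefore passes with probability tending to one. If $\mathbf Y\sim P_{\mathbf c_j}$ is independent of $\mathbf X_{ij}$, Markov's inequality bounds the probability of (7) by $e^{-(1-\eta)L\sqrt n}=o(1/M_1)$. This settles the case $W_1=0$.

When $W_1\neq0$, Bob's law $\widetilde P_j$ given $W_2=j$ is a product of $O(n^{-1/2})$ perturbations of the factors of $P_{\mathbf c_j}$. Hence $\chi_2(\widetilde P_j\Vert P_{\mathbf c_j})$ is bounded, and $\widetilde P_j(E)\le K\sqrt{P_{\mathbf c_j}(E)}$ for every event $E$. This remains true when $E$ also involves independent randomness, such as the untransmitted words. The probabilities of a wrong $j$ and of a wrong word passing (7) therefore vanish.

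*d) Construction of Willie's test:* Now take any $\delta$-admissible sequence. Suppose that $\log M_1\ge L'\sqrt n$ along a subsequence, and let $0<L<L'$ be arbitrary. By (3), $D(\mathbf X,\mathcal C)\ge L\sqrt n$ with probability tending to one along that subsequence.

Fix $\eta\in(0,1)$ and take $K$ from Lemma 3. Choose $K_0$ with $Ke^{-K_0/K}\le\eta$, and take $\epsilon_0$ from Lemma 4. Let $\mathcal A_j$ be Willie's disjoint decoding regions. Call $j$ *good* if $Q_{\mathbf c_j}(\mathcal A_j)\ge1-\epsilon_0$ and $\mathbb V(\Lambda_j,\Lambda)\le\zeta_n$. If $\zeta_n\to0$ slowly enough, the fraction of good indices tends to one. With the sets supplied by Lemmas 3 and 4, define
$$\mathcal F=\bigcup_{j\text{ good}}\mathcal F_j,\qquad \mathcal F_j=\mathcal G_j\cap\mathcal G_j'\cap\{\phi_{\mathbf c_j}\le L\sqrt n/2\}.$$
Writing $\kappa=\kappa(\Lambda)$, the Berry–Esseen theorem gives
$$\overline Q(\mathcal F)\ge\Phi\Big(\frac L{2\kappa}\Big)-3\eta-o(1). \tag{8}$$

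*e) Analysis of the test:* Fix $\mathbf x$ with $D(\mathbf x,\mathcal C)\ge L\sqrt n$, and recall that $\sum_jQ_{\mathbf x}(\mathcal A_j)\le1$. By (5), the union of the $\mathcal F_j$ with $D(\mathbf x,\mathbf c_j)>K_0\sqrt n$ has $Q_{\mathbf x}$-probability at most $2\eta$.

For the remaining good indices, the events in (6) have total probability at most $\eta$. Outside these events, $\mathbf z\in\mathcal F_j$ implies
$$\phi_{\mathbf x}(\mathbf z)<\phi_{\mathbf c_j}(\mathbf z)-D(\mathbf x,\mathbf c_j)+\eta\sqrt n\le(\eta-L/2)\sqrt n .$$
The resulting condition on $\phi_{\mathbf x}$ does not involve $j$. If any such index exists, the type of $\mathbf x$ is within $\zeta_n+O(n^{-1/2})$ of $\Lambda$. Hence, uniformly in $\mathbf x$,
$$Q_{\mathbf x}(\mathcal F)\le\Phi\Big(\frac{\eta-L/2}{\kappa}\Big)+3\eta+o(1). \tag{9}$$
Average (9) over $\mathbf X$, subtract it from (8), and let $n\to\infty$ and then $\eta\to0$. This gives $\delta\ge2\Phi(L/2\kappa)-1$. Since $L<L'$ was arbitrary, $L'\le2u_\delta\kappa$. ∎

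**Remark 1.** For binary inputs,
$$\kappa(\Lambda)^2=\Lambda(0)\frac{\mathbb D(P_1\Vert P_0)^2}{\chi_2(Q_1\Vert Q_0)}+\Lambda(1)\frac{\mathbb D(P_0\Vert P_1)^2}{\chi_2(Q_0\Vert Q_1)}.$$
By the Cauchy–Schwarz inequality, the optimized constant in [1] equals $\sqrt2\,\kappa(\Lambda)$. The factor $2u_\delta$ reflects the use of variational distance, as in [5]. Our scheme meets the same covertness bound if $W_2$ is revealed to Willie. Under the hypotheses of Theorem 2, withholding or re-encoding the overt message thus gains nothing to first order.

The following standard construction shows that the hypothesis of Theorem 1 is sharp.

**Example 1.** Let $\Lambda$ induce mutual informations $0<I_Z<I_Y$ at Willie and Bob, and the output law $Q_\Lambda$ at Willie. Let $\imath$ be Willie's $n$-letter information density. Its variance is $n\sigma^2$, where $\sigma>0$ by full support. Fix $\epsilon\in(0,1)$ and $0<R_1<I_Y-I_Z$, and set, up to rounding,
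$$\log M_2=nI_Z+\sigma\sqrt n\,\Phi^{-1}(\epsilon),\qquad\log M_1=nR_1.$$
Draw $(M_1+1)M_2$ independent words from $\Lambda^{\otimes n}$, one per message pair. Those with $W_1=0$ form the innocent code.

Random coding and soft covering give $\mathbb EP_e\to0$ and $\mathbb E\mathbb V(\widehat Q,Q_\Lambda^{\otimes n})\to0$. By Shannon's threshold bound, Willie's expected error on the innocent code is at most $\mathbb P(\imath\le\log(nM_2))+1/n\to\epsilon$. The one-shot soft-covering bound [10], [11] gives
$$\mathbb E\mathbb V(\overline Q,Q_\Lambda^{\otimes n})\le\mathbb P\big(\imath>\log(M_2/n)\big)+n^{-1/2}\to1-\epsilon .$$
Willie's optimal error and this distance change by at most $1/M_2$ when one innocent codeword changes, so both concentrate. Some sequence of codes therefore has decoding error at most $\epsilon+o(1)$ at Willie, and carries $nR_1$ covert nats at distance at most $1-\epsilon+o(1)$.

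At a fixed innocent rate $R\in(I_Z,I_Y)$, the same construction achieves every covert rate below $I_Y-R$ at vanishing distance.

Undecodability alone does not produce such rates. Call a code *$q$-local* if it is the set of all words satisfying a family of constraints, where each constraint involves at most $q$ positions and each position lies in at most $q$ constraints.

**Theorem 3.** *Restrict attention to wardens for which the $Q_a$ are linearly independent, as is automatic for binary inputs.*

1. *For binary linear codes defined by $q$-local parity checks, with $q$ fixed, every $\delta$-admissible sequence has $\log M_1=O(\sqrt n\log n)$.*
2. *For every $R$ below the capacity of Bob's channel, there are innocent codes of rate at least $R$, for infinitely many blocklengths, that are reliable at Bob and have $\delta$-throughput $\Theta(\sqrt n)$ for every such warden and every $\delta\in(0,1)$. The codes do not depend on the warden, although the implied constants may.*

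*Proof.*

*a) Counting violated constraints:* For a $q$-local code, let $N(\mathbf x)$ count the constraints that $\mathbf x$ violates. By linear independence, there are functions $f_a$ with $\mathbb E_{Q_b}f_a=\mathbb 1\{a=b\}$. Define $\widehat N(\mathbf z)$ by summing $\prod_\ell f_{a_\ell}(z_\ell)$ over all constraints and their forbidden patterns $(a_\ell)$.

Under $Q_{\mathbf x}$, this statistic has mean $N(\mathbf x)$. Its variance is at most $Kn$, because it has $O(n)$ bounded terms, each independent of all but $O(1)$ others. Compare it with the threshold $t\sqrt n/2$. Chebyshev's inequality gives
$$\mathbb V(\widehat Q,\overline Q)\ge1-\mathbb P\big(N(\mathbf X)\le t\sqrt n\big)-K/t^2 .$$
For a large fixed $t$, every $\delta$-admissible sequence thus eventually satisfies
$$\mathbb P\big(N(\mathbf X)\le t\sqrt n\big)\ge(1-\delta)/2. \tag{10}$$
For a binary linear code, at most $M_2(qn+1)^{t\sqrt n}$ words violate at most $t\sqrt n$ checks. Part 1 follows from (4) and (10).

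*b) Identification of a specific code:* We use the following result [13, Theorem 1.1 and the local test described in Section 1]. For every $r<1$, there is an infinite family of binary linear codes of lengths $n'$, dimensions at least $rn'$, and relative distance at least some $\gamma>0$. They are $O(1)$-local, and the number of constraints violated by any word is at least a positive constant times its Hamming distance from the code.

Choose $r$ so that $R/r$ is below Bob's capacity. By the channel coding theorem, there is a fixed injective inner code $\{0,1\}^k\to\mathcal X^{n_0}$ of rate greater than $R/r$ and maximal error below $\gamma/4$ at Bob. Split each outer codeword into $k$-bit blocks, pad the last block with zeros, and encode the blocks.

The resulting rate eventually exceeds $R$. With probability tending to one, fewer than a fraction $\gamma/3$ of the blocks are decoded incorrectly. Nearest-codeword decoding of the outer code then succeeds.

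*c) Asymptotic behavior:* Fix a left inverse of the inner encoder, so that every $\mathbf x$ determines a binary word of length $n'$. Impose the outer constraints on that word. Also require each block of $\mathbf x$ to be an inner codeword, correctly padded in the last block. These constraints define the concatenated code and are $O(1)$-local.

To turn $\mathbf x$ into a codeword, it suffices to change the invalid blocks and those in which its binary word differs from a nearest outer codeword. Hence $D(\mathbf x,\mathcal C)\le KN(\mathbf x)$. Now (3) and (10) give $\log M_1=O(\sqrt n)$. The last assertion of Theorem 2 gives the matching lower bound. ∎

We finally show that the logarithm in Part 1 can be attained. Let $H$ be an $m\times n$ binary matrix with column weight $v$ and row weight $d>v$, so that $m=nv/d$. Its columns and rows are the variables and checks of its Tanner graph. For a set $A$ of checks, let $\partial A$ be the sum of the corresponding rows modulo two. A sequence of such matrices is *expanding* if, for some $\gamma\in(0,1)$ and $r_n\to\infty$:

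- **(G1)** for each nonempty set $T$ of at most $\gamma n$ variables, more than $4|T|$ checks have exactly one neighbor in $T$;
- **(G2)** $|\partial A|\ge d+1+\gamma|A|$ whenever $|A|\ge2$;
- **(G3)** all but at most $n^{1/4}$ nodes have a cycle-free neighborhood of radius $r_n$.

By (G2), $H$ has full row rank. Appendix D shows that these properties are typical of a standard ensemble.

**Lemma 5.** *Let $v\ge7$ be odd and $d=kv$ with $k\ge2$. Let $H=[H_1\cdots H_k]$, where the blocks are independent and each is a sum of $v$ uniformly random $m\times m$ permutation matrices conditioned to have disjoint supports. For suitable $\gamma$ and $r_n$, properties (G1)–(G3) hold with probability tending to one.*

**Theorem 4.** *Let the innocent codes be the kernels of an expanding sequence. There is $\rho_0=\rho_0(v,d,\gamma)>0$ such that the following holds. Suppose that both channels are binary symmetric. Let Bob's crossover probability be positive and below the belief-propagation threshold of the $(v,d)$-regular ensemble. Let Willie's be $(1-\rho)/2$, with $0<\rho\le\rho_0$. Then the $\delta$-throughput is*
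$$\frac{u_\delta}{2}\sqrt{\frac{v}{dJ}}\;\sqrt n\,\log n,$$
*and it is achievable without a key. The constant $J=J(v,d,\rho)$ is the convergent series (16) evaluated on the infinite $(v,d)$-regular tree. It satisfies $|J-\rho^{2d}|\le\rho^{2d+1}$.*

*Proof.* Write Willie's syndrome as $\boldsymbol\tau=(-1)^{H\mathbf Z}\in\{\pm1\}^m$. If $H\mathbf x=s$, then $\boldsymbol\tau=(-1)^s\boldsymbol\xi$ componentwise, where $\boldsymbol\xi$ is the corresponding sign vector of the noise.

The *check graph* joins two checks when they share a variable. Call $a\in s$ *$r$-isolated* if no other member of $s$ is within distance $r$ of it in this graph. Let $\nu_r(s)$ count each $r$-isolated member with weight $1$ and every other member with weight $1/2$. The following lemma is proved in Appendix E.

**Lemma 6.** *For a suitable $\rho_0$ and $0<\rho\le\rho_0$, there are $J$ as in Theorem 4 and functions $U:\{\pm1\}^m\to\mathbb R$ with the following properties.*

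1. *$U(\boldsymbol\xi)/\sqrt{mJ}$ converges in law to a standard normal variable.*
2. *If $u>0$ and $S$ has i.i.d. Bernoulli$(u/\sqrt{mJ})$ entries independent of $\boldsymbol\xi$, the variational distance between the laws of $\boldsymbol\xi$ and $(-1)^S\boldsymbol\xi$ tends to $2\Phi(u)-1$.*
3. *For each $\eta\in(0,1)$, there is $r$ such that, uniformly in $s$, the difference $U((-1)^s\boldsymbol\xi)-U(\boldsymbol\xi)$ has variance at most $K|s|$ and mean at most $-2J(1-\eta)\nu_r(s)+o(\sqrt n)$.*

*a) Code construction:* Fix a small $\eta>0$. Put $\alpha=u_\delta/\sqrt{mJ}$ and $k_n=\alpha m$. Let $\mathcal S$ consist of the syndromes $s$ with $(1-\eta)k_n\le|s|\le2k_n$ such that each variable meets at most two checks of $s$. Under the i.i.d. Bernoulli$(\alpha)$ law, $\mathcal S$ has probability $1-o(1)$, since $k_n\to\infty$ and $n\alpha^3\to0$. Each of its members has probability at most $\alpha^{(1-\eta)k_n}$.

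Set $M_1=\lfloor\alpha^{-(1-2\eta)k_n}\rfloor$. Partition $\mathcal S$ into $M_1$ classes by assigning each member in turn to the currently lightest class. Each class then has probability $(1+o(1))/M_1$. To send $(i,j)$, Alice draws $S$ from the Bernoulli law conditioned on class $i$. She transmits $\mathbf c_j+\mathbf x_S$, where $\mathbf x_s$ is a fixed solution of $H\mathbf x_s=s$. The message length is
$$\log M_1=(1-2\eta+o(1))\,\frac{u_\delta}2\sqrt{m/J}\,\log n .$$

*b) Covertness analysis:* The law of $S$ is within $o(1)$ of the Bernoulli law in variational distance. Since $W_2$ is uniform, $\mathbf Z$ is uniform on its coset given $\boldsymbol\tau$ under both hypotheses. Part 2 of Lemma 6 gives $\mathbb V(\widehat Q,\overline Q)\to\delta$.

*c) Channel reliability analysis:* Two distinct words with syndromes in $\mathcal S\cup\{0\}$ differ in more than $\gamma n$ positions. Indeed, let $T$ be the set on which they differ. A check with exactly one neighbor in $T$ belongs to one of the two syndromes. Each variable meets at most four checks from those syndromes, so (G1) forces $|T|>\gamma n$.

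Bob runs $r$ rounds of belief propagation for the innocent code. For fixed $r$, all but $O(\sqrt n)$ variables have a computation graph that is a tree containing no violated check. By channel symmetry, their error probability equals the density-evolution value [19]. Below the threshold, that value tends to zero as $r\to\infty$. If $r$ grows slowly with $n$, Bob's estimate is thus within distance $\gamma n/2$ of the input with probability tending to one. The nearest word with syndrome in $\mathcal S\cup\{0\}$ is then the input. It determines both messages, including when $W_1=0$.

*d) Converse:* Take any $\delta$-admissible sequence. Fix $u>u_\delta$ and $\eta\in(0,1/2)$, take $r$ from Lemma 6, and put $k'=u\sqrt{m/J}/(1-2\eta)$. Willie accepts the transmission as innocent when $U(\boldsymbol\tau)\ge-u\sqrt{mJ}$. Under $\overline Q$, this has probability $\Phi(u)+o(1)$.

Suppose that $\nu_r(s)\ge k'$. Since $|s|\le2\nu_r(s)$, Part 3 and Chebyshev's inequality give
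$$U((-1)^s\boldsymbol\xi)\le U(\boldsymbol\xi)-2u\sqrt{mJ}$$
with probability $1-o(1)$, uniformly in $s$. Such an input is accepted with probability at most $\Phi(-u)+o(1)$. Therefore
$$\liminf\mathbb P\big(\nu_r(H\mathbf X)<k'\big)\ge2\Phi(u)-1-\delta>0. \tag{11}$$

It remains to count the syndromes with $\nu_r(s)<k'$. Join members of $s$ at distance at most $r$. This produces fewer than $k'$ components, with fewer than $2k'$ members in total. A set containing one root per component can be chosen in at most $(em/k')^{k'}$ ways. The rest of $s$ is specified by listing, for each member as it is discovered, which checks in its radius-$r$ ball belong to $s$. This allows $e^{O(k')}$ possibilities.

Each syndrome corresponds to $M_2$ inputs. By (4) and (11),
$$\log M_1\le\frac{k'}2\log n+O(\sqrt n).$$
Letting $\eta\to0$ and $u\to u_\delta$ completes the proof. ∎

**Remark 2.** By (G2), the bits of a uniform codeword in Theorem 4 are uniform and pairwise independent, so the types concentrate. If Willie is also below the belief-propagation threshold, Theorem 2 applies and the same codes obey the square-root law. We do not determine where the transition between the two laws occurs.

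## Appendix A: Proof of Lemma 2

We use a standard change of measure [20]. For any nonnegative function $\lambda$ on $\mathcal Y^n$,
$$\mathbb P\big(\text{Bob is correct},\ P_{\mathbf X}(\mathbf Y)\le\lambda(\mathbf Y)\big)\le\frac{\sum_{\mathbf y}\lambda(\mathbf y)}{M_1M_2}. \tag{12}$$
To see this, condition on the key and sum over Bob's disjoint decoding regions. Taking $\lambda=\sum_{\mathbf x\in\mathcal E}P_{\mathbf x}$ proves (4).

For (3), take $\lambda=M_1^{1-\eta/2}\sum_jP_{\mathbf c_j}$. The right side of (12) is then $M_1^{-\eta/2}\le2/(\eta\log M_1)$. Suppose that $D(\mathbf x,\mathbf c_j)\le(1-\eta)\log M_1$ for some $j$. Under $P_{\mathbf x}$, the variable $\log(P_{\mathbf x}/P_{\mathbf c_j})$ has mean $D(\mathbf x,\mathbf c_j)$ and variance at most $KD(\mathbf x,\mathbf c_j)$. By Chebyshev's inequality, $P_{\mathbf x}(\mathbf Y)>\lambda(\mathbf Y)$ has probability at most $K/(\eta^2\log M_1)$. Adding these bounds to $P_e$ proves (3). ∎

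## Appendix B: Proof of Lemma 3

Let $\bar\phi=\max_{a,z}|\phi_a(z)|$ and $\theta=k/\sqrt n$, where $0<k\le1/(2\bar\phi)$ is fixed below. Define a product kernel $T$ on $\mathcal Z^n$, depending only on $\mathbf c$. It replaces $z_\ell$ by a uniform symbol with probability $\theta(\bar\phi-\phi_{c_\ell}(z_\ell))$.

Put $\pi_a(z)=1/(|\mathcal Z|Q_a(z))$. At a position with $x_\ell=a$ and $c_\ell=c$, the kernel maps $Q_a$ to $Q_a(1+\theta h_{a,c})$, where
$$h_{a,c}=\phi_c+\bar\phi\,(\pi_a-1)-(\mathbb E_{Q_a}\phi_c)\,\pi_a .$$
Let $\bar h$ bound all the $|h_{a,c}|$, and put $h(\mathbf z)=\sum_\ell h_{x_\ell,c_\ell}(z_\ell)$. Then
$$(Q_{\mathbf x}T)(\mathbf z)\le e^{\theta h(\mathbf z)}Q_{\mathbf x}(\mathbf z). \tag{13}$$
Also, $\chi_2(Q_{\mathbf c}T\Vert Q_{\mathbf c})\le e^{k^2\bar h^2}-1$. Choose $k$ so small that this implies $\mathbb V(Q_{\mathbf c}T,Q_{\mathbf c})\le\eta/3$. Define
$$\mathcal G=\{\mathbf z:\ T(\mathbf z,\mathcal A)\ge\eta/3,\ \phi_{\mathbf c}(\mathbf z)\le K_1\sqrt n\},$$
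$$\mathcal T_{\mathbf x}=\Big\{\mathbf z:\ \bar\phi\sum_\ell(\pi_{x_\ell}(z_\ell)-1)\le K_1\sqrt n\Big\}.$$

The first condition in $\mathcal G$ has $Q_{\mathbf c}$-probability at least $(Q_{\mathbf c}T)(\mathcal A)-\eta/3\ge Q_{\mathbf c}(\mathcal A)-2\eta/3$. The two sums are centered, with variance $O(n)$, under $Q_{\mathbf c}$ and $Q_{\mathbf x}$, respectively. For large $K_1$, Chebyshev's inequality gives the required bounds on $Q_{\mathbf c}(\mathcal G)$ and $Q_{\mathbf x}(\mathcal T_{\mathbf x})$.

Now let $\mathbf z\in\mathcal G\cap\mathcal T_{\mathbf x}$. By (1) and $\pi_a\ge1/|\mathcal Z|$,
$$h(\mathbf z)\le2K_1\sqrt n-D(\mathbf x,\mathbf c)/|\mathcal Z| .$$
The kernel replaces at most $\sqrt n$ symbols on average. It therefore replaces at most $6\sqrt n/\eta$ symbols with probability at least $1-\eta/6$. Consequently, with probability at least $\eta/6$, it moves $\mathbf z$ into
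$$\mathcal A\cap\{h\le K_2\sqrt n-D(\mathbf x,\mathbf c)/|\mathcal Z|\},\qquad K_2=2K_1+12\bar h/\eta .$$
Applying (13) to this set yields
$$\frac\eta6\,Q_{\mathbf x}(\mathcal G\cap\mathcal T_{\mathbf x})\le\exp\Big(kK_2-\frac{kD(\mathbf x,\mathbf c)}{|\mathcal Z|\sqrt n}\Big)Q_{\mathbf x}(\mathcal A),$$
which proves (5). ∎

## Appendix C: Proof of Lemma 4

With $\bar\phi$ as above, choose $k$ so large that $2e^{-k\eta/(6\bar\phi)}\le\eta$, and put $\theta=k/\sqrt n$. Let $T_0$ select each position independently with probability $\theta$ and resample it from $Q_{c_\ell}$. This kernel preserves $Q_{\mathbf c}$. By Markov's inequality,
$$\mathcal G'=\{\mathbf z:T_0(\mathbf z,\mathcal A^c)\le\epsilon_0/\eta\}$$
satisfies $Q_{\mathbf c}(\mathcal G')\ge1-\eta$.

Fix $\mathbf x$ with $D(\mathbf x,\mathbf c)\le K_0\sqrt n$. The set $I=\{\ell:x_\ell\ne c_\ell\}$ has size at most $K_1\sqrt n$. Define
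$$g_\ell=\frac{\phi_{c_\ell}-\phi_{x_\ell}-\mathbb E_{Q_{x_\ell}}\phi_{c_\ell}}{3\bar\phi},\qquad g(\mathbf z)=\sum_\ell g_\ell(z_\ell).$$
Each $g_\ell$ is bounded by one in absolute value, is centered under $Q_{x_\ell}$, and vanishes for $\ell\notin I$. Let $T_1$ select positions as $T_0$ does, but resample from $Q_{x_\ell}(1+g_\ell)$. Then $Q_{\mathbf x}T_1\le e^{\theta g}Q_{\mathbf x}$.

The two resampling experiments differ only on $I$. Put $q_0=\min_{a,z}Q_a(z)$. The likelihood ratio of the selections and new symbols under $T_1$ relative to $T_0$ has second moment at most $(1+\theta/q_0)^{|I|}\le e^{kK_1/q_0}$. For $\mathbf z\in\mathcal G'$, the Cauchy–Schwarz inequality gives
$$T_1(\mathbf z,\mathcal A^c)\le\big(e^{kK_1/q_0}\epsilon_0/\eta\big)^{1/2}\le1/4,$$
provided $\epsilon_0$ is small enough.

Let $E$ be the event in (6). On $E$, (1) gives $g\le-\eta\sqrt n/(3\bar\phi)$. With probability at least $3/4$, the kernel $T_1$ selects at most $4kK_1$ positions of $I$, and so changes $g$ by at most $8kK_1$. For large $n$, it thus moves each point of $E$ into $\mathcal A\cap\{g\le-\eta\sqrt n/(6\bar\phi)\}$ with probability at least $1/2$. Hence
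$$Q_{\mathbf x}(E)\le2e^{-k\eta/(6\bar\phi)}Q_{\mathbf x}(\mathcal A)\le\eta\,Q_{\mathbf x}(\mathcal A).\qquad∎$$

## Appendix D: Proof of Lemma 5

The disjointness condition has probability tending to $e^{-kv(v-1)/2}>0$ [21]. It therefore suffices to bound failure probabilities for independent permutations. Here $n=km$.

*a) Small sets:* Fix $w\le\gamma_1n$ nodes on one side of the graph, and reveal their edges one at a time. Each edge hits a previously seen neighbor with conditional probability at most $dw/(m-w)$. The probability that some such set has more than $5w/4$ repeated hits is at most
$$2\sum_{1\le w\le\gamma_1n}\Big(\frac{en}{w}\Big)^w2^{dw}\Big(\frac{dw}{m-w}\Big)^{5w/4}\le2\sum_{1\le w\le\gamma_1n}\big(K(w/n)^{1/4}\big)^w .$$
This tends to zero for small $\gamma_1$. The number of neighbors hit exactly once is at least the number of edges minus twice the number of repeated hits. For variables, this is at least $(v-5/2)w>4w$, which proves (G1). For checks, it gives $|\partial A|\ge(d-5/2)|A|\ge d+1+|A|$ when $2\le|A|\le\gamma_1n$.

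*b) Large sets of checks:* Let $\gamma_1n<|A|=w\le(1-\frac1{2v})m$. Condition on all but one permutation in each block. Each block of $\partial A$ is then a translate of a uniform vector of weight $w$. Every value of $\partial A$ thus has probability at most $\binom mw^{-k}$.

The probability that some such $A$ has $|\partial A|\le\gamma_2n$ is at most
$$\sum_w\binom mw^{1-k}\sum_{i\le\gamma_2n}\binom ni .$$
In this range, $\binom mw\geq e^{\Omega(n)}$, so the bound vanishes for small $\gamma_2$.

If $|A|>(1-\frac1{2v})m$, at least $n/2$ variables have all their checks in $A$. Since $v$ is odd, $|\partial A|\ge n/2$. These bounds give (G2) for small $\gamma$ and large $n$.

*c) Cycles:* The expected number of cycles of any fixed length is bounded. For fixed $r$, so is the expected number of nodes whose radius-$r$ neighborhood contains a cycle. Markov's inequality gives (G3) if $r_n$ grows slowly enough. ∎

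## Appendix E: Proof of Lemma 6

*a) Cluster expansion:* Write $\tau^A=\prod_{a\in A}\tau_a$, so that $\mathbb E\xi^A=\rho^{|\partial A|}$. Let $S$ have i.i.d. Bernoulli$(\alpha)$ entries, and put $t=1-2\alpha\in[0,1]$. By Fourier inversion, $(-1)^S\boldsymbol\xi$ has law $2^{-m}\Xi_t$, where
$$\Xi_t(\boldsymbol\tau)=\sum_At^{|A|}\rho^{|\partial A|}\tau^A .$$
The summand factors over the connected components of $A$ in the check graph, whose degree is at most $\Delta=d(v-1)$.

A *polymer* is a nonempty connected set of checks. Two polymers are *incompatible* if their union is connected. A *cluster* is a tuple $\Gamma=(A_1,\dots,A_j)$ of polymers whose incompatibility graph is connected. Its Ursell coefficient is $\psi(\Gamma)=\frac1{j!}\sum_G(-1)^{|E(G)|}$, where $G$ ranges over the connected spanning subgraphs of that graph. Put
$$\|\Gamma\|=\sum_i|A_i|,\qquad B_\Gamma=A_1\triangle\cdots\triangle A_j,\qquad w_\Gamma=\psi(\Gamma)\rho^{\sum_i|\partial A_i|}.$$
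We write $\Gamma\ni a$ when some $A_i$ contains $a$.

We use the Kotecký–Preiss criterion in the form of [22, Theorem 1 and (5)]. Suppose that $\sum_{A'}(e\beta)^{|A'|}\le|A|$ for every polymer $A$, where $A'$ ranges over the polymers incompatible with $A$. Then $\sum_{\Gamma\ni a}|\psi(\Gamma)|\beta^{\|\Gamma\|}\le1$ for each $a$. Moreover, for polymer weights of modulus at most $\beta^{|A|}$, the partition function is the exponential of the absolutely convergent sum, over clusters, of $\psi(\Gamma)$ times the product of the weights.

At most $(e\Delta)^j$ polymers of size $j$ contain a given check, so the hypothesis holds for a small $\beta=\beta(\Delta)$. Set $\rho_0=\min\{1/5,(\beta/e)^{1/\gamma}\}$. Since $|\partial A|\ge\gamma|A|$, we obtain
$$\log\Xi_t(\boldsymbol\tau)=\sum_\Gamma w_\Gamma\,t^{\|\Gamma\|}\tau^{B_\Gamma}.$$
A cluster with $\|\Gamma\|=1$ has $w_\Gamma=\rho^d$. By (G2), every other cluster has $\sum_i|\partial A_i|\ge d+1+\gamma\|\Gamma\|$. Therefore
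$$\sum_{\Gamma\ni a,\ \|\Gamma\|\ge2}|w_\Gamma|\,e^{\|\Gamma\|}\le\rho^{d+1}. \tag{14}$$

The variables $\xi^{B_\Gamma}$ and $\xi^{B_{\Gamma'}}$ are independent unless the two clusters contain equal or adjacent checks. Summing over $\Gamma'$ with (14) shows that, whenever $|\theta_\Gamma|\le2\|\Gamma\|^2|w_\Gamma|$,
$$\operatorname{Var}\sum_\Gamma\theta_\Gamma\,\xi^{B_\Gamma}\le K\sum_\Gamma\|\Gamma\|\,|\theta_\Gamma|. \tag{15}$$

*b) The score and its variance:* Define
$$U(\boldsymbol\tau)=\partial_t\log\Xi_t(\boldsymbol\tau)\big|_{t=1}=\sum_\Gamma\|\Gamma\|w_\Gamma\tau^{B_\Gamma},$$
$$J_a=\sum_{\Gamma:\ a\in B_\Gamma}\|\Gamma\|\,w_\Gamma\,\rho^{|\partial B_\Gamma|}. \tag{16}$$
Every nonempty $B$ has $|\partial B|\ge d$, so (14) gives $|J_a-\rho^{2d}|\le\rho^{2d+1}$. Since $j\le e^{j/2}$, the terms with $\|\Gamma\|>r$ have total absolute value at most $\rho^{2d+1}e^{-r/2}$.

The remaining terms depend only on the radius-$2r$ neighborhood of $a$ in the Tanner graph. By (G3), the series on the infinite tree therefore converges absolutely, to a value $J$ with $|J-\rho^{2d}|\le\rho^{2d+1}$. Also, $J_a=J+o(1)$ uniformly outside a set of at most $n^{1/4}$ checks.

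Let $\mathbb E_t$ denote expectation under $2^{-m}\Xi_t$. Since $U$ is the score at $t=1$, we have $\mathbb EU(\boldsymbol\xi)=0$ and
$$\operatorname{Var}U(\boldsymbol\xi)=\partial_t\mathbb E_tU\big|_{t=1}=\sum_\Gamma\|\Gamma\|w_\Gamma|B_\Gamma|\rho^{|\partial B_\Gamma|}=\sum_aJ_a=m(J+o(1)).$$
By (14) and (15), the clusters with $\|\Gamma\|>r$ contribute variance at most $Kme^{-r/2}$. For fixed $r$, the others form a sum of $O(m)$ bounded variables with a dependency graph of bounded degree. Such a sum is asymptotically normal when its variance is $\Theta(m)$ [23]. Letting $r\to\infty$ proves Part 1.

*c) The likelihood ratio:* By the Fisher information identity, $\partial_t^2\log\Xi_t(\boldsymbol\xi)|_{t=1}$ has mean $-\operatorname{Var}U(\boldsymbol\xi)$. Its variance is $O(m)$ by (15). The third derivative is $O(m)$ uniformly on $[0,1]$, by (14). For $\alpha=u/\sqrt{mJ}$, Taylor's formula gives
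$$\log\frac{\Xi_t(\boldsymbol\xi)}{\Xi_1(\boldsymbol\xi)}=-2u\,\frac{U(\boldsymbol\xi)}{\sqrt{mJ}}-2u^2+o(1)$$
in probability. The variational distance equals $\mathbb E(1-\Xi_t(\boldsymbol\xi)/\Xi_1(\boldsymbol\xi))^+$, the expectation of a bounded continuous function of this logarithm. By Part 1, it tends to $2\Phi(u)-1$. This proves Part 2.

*d) An arbitrary syndrome:* We have
$$U((-1)^s\boldsymbol\xi)-U(\boldsymbol\xi)=-2\sum_{\Gamma:\ |B_\Gamma\cap s|\text{ odd}}\|\Gamma\|w_\Gamma\,\xi^{B_\Gamma}.$$
Only clusters meeting $s$ occur, so (14) and (15) bound the variance by $K|s|$.

To estimate the mean, replace the indicator that $|B_\Gamma\cap s|$ is odd by the number $|B_\Gamma\cap s|$. The two agree when that number is at most one, and otherwise differ by at most that number. The mean is thus at most $-2\sum_{a\in s}(J_a-E_a)$, where
$$E_a=\rho^d\sum_{\Gamma:\ a\in B_\Gamma,\ |B_\Gamma\cap s|\ge2}\|\Gamma\|\,|w_\Gamma|\le\rho^{2d+1}.$$
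Since $\rho\le1/5$, every $a\in s$ satisfies
$$2(J_a-E_a)\ge2\rho^{2d}(1-2\rho)\ge\rho^{2d}(1+\rho)\ge J .$$
If $a$ is $r$-isolated, every cluster counted in $E_a$ has $\|\Gamma\|>r$, so $E_a\le\rho^{2d+1}e^{-r/2}$. For large $r$ and $n$, we then have $2(J_a-E_a)\ge2J(1-\eta)$ for all but at most $n^{1/4}$ of the $r$-isolated checks. Summing over $s$ proves Part 3. ∎

## References

[1] K. S. K. Arumugam and M. R. Bloch, "Embedding covert information in broadcast communications," arXiv:1808.09556, 2018.

[2] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, 2013.

[3] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, 2016.

[4] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, 2016.

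[5] M. Tahmasbi and M. R. Bloch, "First- and second-order asymptotics in covert communication," *IEEE Trans. Inf. Theory*, 2019.

[6] D. Kibloff, S. M. Perlaza, and L. Wang, "Embedding covert information on a given broadcast code," in *Proc. IEEE ISIT*, 2019.

[7] A. Bounhar, M. Sarkiss, and M. Wigger, "Whispering secrets in a crowd: Leveraging non-covert users for covert communications," arXiv:2408.12962, 2024.

[8] L. Chen and D. Cao, "Second-order detectability of local channel perturbations with random codebooks," arXiv:2612.05113, 2026.

[9] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, vol. 2, 2019.

[10] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, 2006.

[11] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

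[12] J. Hou and G. Kramer, "Effective secrecy: Reliability, confusion and stealth," in *Proc. IEEE ISIT*, 2014.

[13] I. Dinur, S. Evra, R. Livne, A. Lubotzky, and S. Mozes, "Locally testable codes with constant rate, distance, and locality," in *Proc. ACM STOC*, 2022; arXiv:2111.04808.

[14] G. D. Forney, Jr., *Concatenated Codes*. MIT Press, 1966.

[15] M. Christ and S. Gunn, "Pseudorandom error-correcting codes," arXiv:2402.09370, 2024.

[16] J. Fridrich, *Steganography in Digital Media*. Cambridge Univ. Press, 2009.

[17] E. Ben-Sasson, P. Harsha, and S. Raskhodnikova, "Some 3CNF properties are hard to test," *SIAM J. Comput.*, 2005.

[18] S. Kudekar and N. Macris, "Decay of correlations for sparse graph error correcting codes," *SIAM J. Discrete Math.*, 2011.

[19] T. J. Richardson and R. L. Urbanke, "The capacity of low-density parity-check codes under message-passing decoding," *IEEE Trans. Inf. Theory*, 2001.

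[20] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

[21] P. Erdős and I. Kaplansky, "The asymptotic number of Latin rectangles," *Amer. J. Math.*, 1946.

[22] D. Ueltschi, "Cluster expansions and correlation functions," *Moscow Math. J.*, 2004; arXiv:math-ph/0304003.

[23] S. Janson, "Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs," *Ann. Probab.*, 1988.
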